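# The Cost of Orienting a Weak Effect in Bivariate Continuous-Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations are needed to establish that a continuous variable $X$ weakly causes a $K$-valued variable $Y$, rather than the reverse. For $X\to Y$ we use a threshold model with effect size $a$. For $Y\to X$ we use the location-shift model with unknown noise. Detecting the dependence takes order $a^{-2}$ observations. We prove three results on orienting it. First, the cost is governed by an integer $k$: order $a^{-2k}$ observations suffice, and for smooth inputs they are necessary. Second, $k\le 2K+1$ for every input distribution and every single-index mechanism with a smooth link and finite moments. No genericity assumption is used. Third, the bound is attained by a Gaussian input and a multinomial logit whose slopes and class probabilities form the Gauss–Hermite quadrature rule. For $K\ge3$ this extremal model is essentially unique. For binary $Y$, ordinary logistic regression on a Gaussian covariate has the worst possible cost, $a^{-10}$. At slope $1/2$, every valid test needs more than $990{,}000$ observations.

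## 1 Introduction

Suppose that a blood measurement $X$ is mildly associated with a diagnosis $Y$. The measurement may trigger the disease by crossing a noisy threshold, or the disease may shift the measurement. Several causal discovery methods choose between these two explanations (Wei et al., 2018; Zeng et al., 2022; Yao et al., 2025; Maeda et al., 2025).

Maeda et al. (2025) show that a threshold model has location-shift conditionals only if its input density and mechanism satisfy a functional equation. They exclude this equation by a genericity assumption. Their method, DRCD, outputs $Y\to X$ when it finds dependence and cannot reject a location shift.

With finite data, what matters is how nearly the equation holds. The two models meet when the effect vanishes, and they may meet tangentially. An edge would then be visible long before its direction is. We ask: **to what order can a threshold model imitate a location-shift model, and which model imitates it best?**

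The input density, the mechanism function and the noise law are three free functions. One might therefore expect that they can be tuned to any order. We show that they cannot. Our contributions are as follows:

- We define an integer order of contact $k$ between the two models and prove that $k\le 2K+1$. Unless the input is Gaussian and the mechanism function is affine, $k\le5$ (Section 5).
- We show that $2K+1$ is attained for every $K$, and we find all models that attain it when $K\ge3$ (Section 5).
- We prove that orientation takes order $a^{-2k}$ observations for smooth inputs (Section 6). A single distribution-free test achieves this rate for all inputs (Section 7).

Hence the cost of orientation is at most of the order of the $(2K+1)$-th power of the cost of detection, and this power is optimal. Section 8 treats standard regression models. Proofs are in Appendix A.

## 2 Related Studies

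**Identifiability for mixed pairs.** Janzing et al. (2009) observed that a Gaussian input with a logistic mechanism never equals a two-component Gaussian shift model, except under independence. Zeng et al. (2022), Yao et al. (2025) and Maeda et al. (2025) give identifiability conditions for larger classes. Mishra and Mitra (2026) separate ordered logit from exponential-family models at every parameter value. These theorems concern the population distribution. We determine the order of the distance between the two directions, with the reverse noise law unrestricted.

**Nearly equivalent models.** McFadden (1976) contrasted logit and discriminant analysis in causal terms. Austin and Steyerberg (2012) examined by simulation how formulas for normal class conditionals carry over to a marginally normal covariate. Proposition 1 quantifies the closeness of the two directions in that setting. For graphical models, Uhler et al. (2013) and Edgar and Battey (2026) show that distinctions available in the population can be hard to make from data.

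**Techniques.** Reducing reversibility to a differential equation follows Hoyer et al. (2009). The three input families in Lemma 3 also occur among the exceptional cases of Zhang and Hyvärinen (2009), and their equation is the quadratic variance equation of Morris (1982). Gauss quadrature is a known source of hard instances in mixture estimation (Wu and Yang, 2020). Our test statistic is a maximum mean discrepancy (Gretton et al., 2012), minimized over shifts.

## 3 Preliminaries

Throughout, $Y\in\{1,\dots,K\}$ with $K\ge2$. We write $\sigma(t)=1/(1+e^{-t})$ and $\partial=-d/dx$, so that $e^{\mu\partial}$ formally shifts a density by $\mu$.

**Definition 1 (Location-shift class).** $\mathcal L$ is the set of laws of $(X,Y)$ for which $X=\mu_Y+N$, with constants $\mu_1,\dots,\mu_K$ and any $N$ independent of $Y$.

**Definition 2 (Discrepancies).** Let $\varphi_c(\omega)=E[e^{i\omega X}\mid Y=c]$, and let $\|\cdot\|$ be the $L^2$ norm for standard Gaussian $\omega$. Set
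$$\Delta_0=\max_c\|\varphi_c-\varphi_1\|,\qquad \Delta=\max_c\inf_{\mu\in\mathbb R}\|\varphi_c-e^{i\omega\mu}\varphi_1\|.$$

Thus $\Delta_0=0$ under independence, and $\Delta=0$ on $\mathcal L$.

**Definition 3 (Backward series).** A backward series is a family of formal power series
$$T_c(t;a)=\frac{w_c(a)e^{s_c(a)t}}{\sum_d w_d(a)e^{s_d(a)t}},\qquad c=1,\dots,K,$$
where $w_c$ and $s_c$ are real formal power series in $a$ with $w_c(0)>0$.

To see its purpose, take a law in $\mathcal L$ with class probabilities $w_c$, shifts $as_c$ and noise density $g$. Class $c$ has joint density $w_ce^{as_c\partial}g$, and these densities sum to the density $p$ of $X$. Formally eliminating $g$, class $c$ has joint density $T_c(a\partial;a)p$.

## 4 Model

### 4.1 The direction $X\to Y$

We insert an effect size $a>0$ into the threshold model of Maeda et al. (2025):
$$Z_i=\mathbb I[\,a\,b_if(X)+N_i\ge0\,],\qquad Y=q\big((Z_i)_i\big).$$
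The $b_i$ are constants, and the noise vector is independent of $X$. All indicators read the same feature $f(X)$. For $K=2$ this is no restriction, because their separability assumption makes $Y$ a function of one indicator. The model has the form
$$P(Y=c\mid X=x)=F_c(af(x)),\tag{1}$$
where the link $F$ maps $\mathbb R$ into the probability simplex. We use only (1), and $f$ need not be monotone.

Let $P_a$ be the joint law. The input law $P_X$, the feature $f$ and the link $F$ stay fixed as $a\to0$. Implied constants may depend on them.

**Assumption 1 (Regular mechanism).** The variable $f(X)$ is not almost surely constant and has all moments. The link is measurable and is $C^\infty$ near $0$, with $\pi_c:=F_c(0)>0$ for all $c$ and $F'(0)\ne0$.

This assumption is in force throughout. It requires no smoothness of $P_X$ or $f$. The next one is used only for lower bounds.

**Assumption 2 (Smooth input).** $X$ has a positive $C^\infty$ density $p$, and each $p^{(l)}(X)/p(X)$ has all moments.

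The *slopes* of the link are $m_c=F_c'(0)/\pi_c$. The *slope law* puts mass $\pi_c$ at $m_c$, and it has mean zero. Let $\Lambda(t)=\log\sum_c\pi_ce^{m_ct}$, and let $\kappa_l=\Lambda^{(l)}(0)$ be its cumulants. Then $\kappa_2>0$. We call the slopes *balanced* if $m_c^2=\kappa_2$ for every $c$. The multinomial logit tangent to $F$ at $0$ is
$$S_c(t)=\pi_ce^{m_ct-\Lambda(t)}.$$

### 4.2 The direction $Y\to X$

The reverse model is $\mathcal L$, which is Case 1 of Maeda et al. (2025). Their Case 2 adds finite mixtures of generalized normal distributions. Our lower bounds remain true for any larger reverse class. Upper bounds are impossible for Case 2 with an unrestricted number of components, since such mixtures are dense in total variation among densities.

**Definition 4 (Costs).** $N_{\rm dir}(a)$ is the least sample size at which some test has level $0.05$ on all of $\mathcal L$ and power at least $0.8$ at $P_a$. $N_{\rm det}(a)$ is defined in the same way, with product laws in place of $\mathcal L$.

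## 5 Contact Analysis

**Definition 5 (Order of contact).** Model (1) has *contact $j$* if some backward series satisfies
$$F_c(af)\,P_X\equiv T_c(a\partial;a)\,P_X \pmod{a^j}\qquad\text{for all }c.\tag{2}$$
Here $F_c$ is replaced by its Taylor series, and coefficients are compared as distributions on $\mathbb R$. The *order of contact* $k\ge1$ is the supremum of such $j$.

This formal quantity measures an actual distance.

**Lemma 1 (Contact determines discrepancy).** If $k<\infty$, then $\Delta(P_a)\asymp a^k$.

### 5.1 Contact for general inputs

The first step toward imitation ties the feature to the score of the input.

**Lemma 2 (The feature must be the score).** We have $k\ge2$ if and only if $X$ has an absolutely continuous density $p$ with $-p'=(\theta f+\eta)p$ almost everywhere, for constants $\theta\ne0$ and $\eta$.

Further steps restrict the input itself.

**Lemma 3 (Three input families).** Suppose that $k\ge3$ and the slopes are not balanced, or that $k\ge6$. Then $p>0$ on $\mathbb R$, and $f$ agrees almost everywhere with a solution of $f'=V(f)$, where $V$ is a polynomial of degree at most two. Up to an affine map, $X$ is Gaussian, the logarithm of a gamma variable, or the logit of a beta variable.

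**Lemma 4 (Only the Gaussian survives).** If $k\ge6$, then $X$ is Gaussian and $f$ is affine almost everywhere.

### 5.2 Contact for Gaussian inputs

Let $\rho\in\{2,3,\dots,\infty\}$ be the order of vanishing of $F-S$ at $0$. Let $r$ be the least $l\ge3$ with $\kappa_l\ne0$.

**Lemma 5 (Exact order).** We always have $r\le2K$. If $X$ is Gaussian and $f$ is affine, then $k=\min\{\rho,\,r+1\}$.

High contact therefore needs a link close to a multinomial logit and a slope law close to a Gaussian. A law on $K$ points can match only finitely many Gaussian moments.

### 5.3 The universal bound

The *Gauss–Hermite rule* is the unique law on at most $K$ points that shares its first $2K-1$ moments with $\mathcal N(0,1)$. It is supported on the zeros of the $K$-th probabilists' Hermite polynomial (Szegő, 1975).

**Theorem 1 (Sharp bound on contact).** Every model satisfying Assumption 1 has $k\le2K+1$. Equality holds if

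1. $X$ is Gaussian and $f$ is affine almost everywhere,
2. the slope law is a rescaled Gauss–Hermite rule, and
3. $F(t)-S(t)=O(|t|^{2K+1})$.

For $K\ge3$ these conditions are also necessary. For every $K$ they are met by a threshold model with independent continuous noises and separable outcomes.

By Lemma 1, it follows that $P_a\notin\mathcal L$ for all sufficiently small $a>0$. For binary $Y$, the genericity assumption of Maeda et al. (2025) is therefore automatic for weak effects.

## 6 Sample Complexity

**Theorem 2 (Cost of orientation).** As $a\to0$:

1. $N_{\rm det}(a)\asymp a^{-2}$.
2. $N_{\rm dir}(a)=O(a^{-2k})$.
3. Under Assumption 2, there are laws $Q_a\in\mathcal L$ within Hellinger distance $O(a^k)$ of $P_a$, and $N_{\rm dir}(a)\asymp a^{-2k}$.

Consequently $N_{\rm dir}(a)=O(a^{-(4K+2)})$ for every model, and the exponent $4K+2$ cannot be lowered.

**Corollary 1 (A window of reversal).** Suppose that Assumption 2 holds and $k\ge2$. Let $na^2\to\infty$ and $na^{2k}\to0$. Then the dependence can be detected with error probabilities tending to zero. However, any procedure that outputs $Y\to X$ with probability at least $1-\varepsilon$ under $Q_a$ also does so with probability at least $1-\varepsilon-o(1)$ under $P_a$.

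## 7 Method

The following procedure attains the upper bounds in Theorem 2. It uses no knowledge of $P_X$, $f$, $F$, $a$ or $k$.

> **Algorithm 1.** Input: a sample and a level $\alpha$.
>
> **Step 1: Estimation.** Compute $\hat\Delta_0$ and $\hat\Delta$ from the empirical characteristic functions of the classes. With $n_{\min}$ the smallest class size, set
> $$\tau=2\big(1+\sqrt{2\log(K/\alpha)}\big)\big/\sqrt{n_{\min}}.$$
>
> **Step 2: Detection.** If a class is empty or $\hat\Delta_0\le\tau$, return "no dependence detected".
>
> **Step 3: Orientation.** If $\hat\Delta>\tau$, return "$X\to Y$". Otherwise return "dependent, and compatible with $Y\to X$".

**Lemma 6 (Validity).** For every law, conditionally on labels with $n_{\min}\ge1$, both $|\hat\Delta_0-\Delta_0|\le\tau$ and $|\hat\Delta-\Delta|\le\tau$ hold with probability at least $1-\alpha$.

**Remark.** The last output stops short of asserting $Y\to X$. By Corollary 1, a procedure that reliably makes this assertion on $Q_a$ must reverse $P_a$ throughout the window.

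## 8 Examples

Table 1 follows from Lemmas 2 and 5. The short computations are in Appendix A.9.

**Table 1.** Orientation cost for $f(x)=x$. Detection costs order $a^{-2}$ in every row.

| Input | Mechanism | $k$ | Order of $N_{\rm dir}$ |
|---|---|---|---|
| Non-Gaussian | Any | 1 | $a^{-2}$ |
| Gaussian | Ordered logit, $K\ge3$ | 2 | $a^{-4}$ |
| Gaussian | Probit, $\Phi(aX)$ | 3 | $a^{-6}$ |
| Gaussian | Logit, $\sigma(b+aX)$, fixed $b\ne0$ | 4 | $a^{-8}$ |
| Gaussian | Logit, $\sigma(aX)$ | 5 | $a^{-10}$ |
| Gaussian | Gauss–Hermite multinomial logit | $2K+1$ | $a^{-(4K+2)}$ |

The obstruction is already severe at moderate effect sizes.

**Proposition 1 (Logistic regression).** Let $X\sim\mathcal N(0,1)$, and let $Y$ be binary with $P(Y=1\mid X)=\sigma(aX)$, where $0<a\le1$. Then some $Q\in\mathcal L$ with log-concave noise satisfies
$$\mathrm{KL}(P_a\|Q)\le a^{10}/512.$$
Hence $N_{\rm dir}(a)\ge972\,a^{-10}$.

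At $a=1/2$, the correlation between $X$ and $\mathbb I[Y=1]$ is about $0.24$. The usual normal approximation gives about $140$ observations for detection, whereas orientation provably needs more than $990{,}000$. Both $P_a$ and $Q$ have monotone density ratios, so the monotonicity step of DRCD does not separate them even in the population.

## 9 Conclusion

A weak threshold effect can imitate its reverse to order $2K+1$ and no further. For binary outcomes, this worst case is attained by the most familiar model, logistic regression on a Gaussian covariate.

The results have limitations. The constants depend on the model. This is unavoidable, because a model chosen separately for each $a$ can be exactly reversible. For $K\ge3$ we require all indicators to read one feature, and the case of several features remains open. We also assume that there is no latent confounder.

## Appendix A: Proofs

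The functions $F_c$ and $\sqrt{F_c}$ are bounded, and they are smooth near $0$. Their Taylor remainders of order $j$ are therefore at most $C_j|t|^j$ on all of $\mathbb R$. Since $f(X)$ has all moments, we may expand in $a$ under expectations.

A backward series is unchanged if all $w_c$ are multiplied by a common series, or if a common series is added to all $s_c$. We may thus assume $\sum w_c=1$ and $\sum w_cs_c=0$. Then
$$T_c(t;a)=w_c(a)+w_c(a)s_c(a)\,t+O(t^2).\tag{3}$$
We write $T_c(t;a)=\sum_l a^lT_{c,l}(t)$.

We also use the Bakry–Émery inequalities (Bakry et al., 2014). Let $g$ be a smooth positive density with $(-\log g)''\ge1$. Then, for smooth positive densities $q$ and smooth functions $h$,
$$\mathrm{KL}(q\|g)\le\tfrac12E_q\big[\big((\log(q/g))'\big)^2\big],\qquad \mathrm{Var}_g(h)\le E_g[h'^2].\tag{4}$$

### A.1 Proof of Lemma 1

Let $\varphi$ be the characteristic function of $X$, and let $A_c(\omega;a)=E[F_c(af(X))e^{i\omega X}]$. Then $\varphi_c=A_c(\omega;a)/A_c(0;a)$ has an asymptotic expansion in $a$, uniform in $\omega$, with constant term $\varphi$.

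**Step 1: A Fourier form of contact.** We claim that contact $j$ is equivalent to the existence of real polynomials $\mu_c(a)$ with $\mu_c(0)=0$ and
$$\varphi_c\equiv e^{i\omega\mu_c(a)}\varphi_1\pmod{a^j}\qquad\text{for all }c,\omega.\tag{5}$$
The Fourier transform of (2) is $A_c\equiv T_c(ia\omega;a)\varphi$. This gives (5), with $\mu_c$ a truncation of $a(s_c-s_1)$.

Conversely, assume (5), and take $w_c=A_c(0;a)$ and $s_c=\mu_c/a$. Then $\varphi=\sum_dw_d\varphi_d\equiv\varphi_1\sum_dw_de^{i\omega\mu_d}$. The last sum is an invertible series, so $A_c=w_c\varphi_c\equiv T_c(ia\omega;a)\varphi$.

**Step 2: Upper bound.** Taking $j=k$ gives continuous functions $R_c$ with
$$\varphi_c-e^{i\omega\mu_c(a)}\varphi_1=a^kR_c+O(a^{k+1})$$
in $\|\cdot\|$. Hence $\Delta(P_a)=O(a^k)$.

**Step 3: Lower bound.** If every $R_c$ were a real multiple of $i\omega\varphi$, then adjusting the $a^k$ coefficient of each $\mu_c$ would give contact $k+1$. So we can fix $c$ for which $R_c$ and $i\omega\varphi$ are linearly independent over $\mathbb R$. As $(a,\delta)\to0$,
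$$\varphi_c-e^{i\omega(\mu_c(a)+\delta)}\varphi_1=a^kR_c-\delta\,i\omega\varphi+o(a^k+|\delta|).$$
For small $a$ and $|\delta|\le\delta_0$, its norm is at least a constant times $a^k$.

For $|\delta|>\delta_0$, the norm is at least $\|(e^{i\omega\delta}-1)\varphi\|-o(1)$, uniformly in $\delta$. The first term is continuous and positive for $\delta\ne0$. By the Riemann–Lebesgue lemma, it tends to $\sqrt2\|\varphi\|$ as $|\delta|\to\infty$. It is therefore bounded away from zero on $|\delta|>\delta_0$. ∎

### A.2 Proof of Lemma 2

By (3), contact 2 means that $w_c(0)=\pi_c$ and
$$F_c'(0)\,fP_X=w_c'(0)P_X+\pi_cs_c(0)\,\partial P_X.$$
Choose $c$ with $F_c'(0)\neq0$. Since $f(X)$ is not constant, $s_c(0)\ne0$. Thus $\partial P_X=(\theta f+\eta)P_X$ with $\theta\ne0$. The right side is a finite measure, so $P_X$ has a density $p$. The equation then gives $p'\in L^1$.

For the converse, take $s_c(0)=m_c/\theta$ and $w_c'(0)=-\eta\pi_cm_c/\theta$. ∎

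**Normalization for A.3–A.5.** Assume contact $j\ge2$. Replacing $(f,F)$ by $(\theta f,F(\cdot/\theta))$, we may take $\theta=1$. Put $\tilde p=e^{\eta x}p$, so that $\partial\tilde p=f\tilde p$. The function $\tilde p$ need not be integrable.

Multiplying (2) by $e^{\eta x}$ replaces $p$ by $\tilde p$, and replaces $T_c(t;a)$ by $T_c(t+a\eta;a)$. The latter is again a backward series, which we rename $T_c$ and normalize as in (3). The coefficient of $a^n$ now reads
$$\frac{F_c^{(n)}(0)}{n!}f^n\tilde p=\sum_{l=0}^n\frac{T_{c,n-l}^{(l)}(0)}{l!}\,\partial^l\tilde p\qquad(n<j).\tag{$E_n$}$$
Equations $(E_0)$ and $(E_1)$ give $T_{c,0}=S_c$ and $T_{c,1}(0)=0$. We record that
$$\frac{S_c''}{S_c}=(m_c-\Lambda')^2-\Lambda'',\qquad \frac{S_c'''}{S_c}=(m_c-\Lambda')^3-3(m_c-\Lambda')\Lambda''-\Lambda'''.\tag{6}$$

Fix a component $I$ of the open set $\{p>0\}$. Since $p,p'\in L^1$, the density tends to zero at both ends of $I$. In particular, $f$ is not constant on $I$. When $\tilde p$ is smooth enough on $I$, the functions $B_l=\partial^l\tilde p/\tilde p$ satisfy
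$$B_0=1,\qquad B_1=f,\qquad B_{l+1}=fB_l-B_l'.\tag{7}$$

### A.3 Proof of Lemma 3

Steps 1 and 2 derive $f'=V(f)$ on $I$. Step 3 solves this equation.

**Step 1: Unbalanced slopes, contact 3.** Some $S_c''(0)=\pi_c(m_c^2-\kappa_2)$ is nonzero. By $(E_2)$, $\partial^2\tilde p$ equals $\tilde p$ times a polynomial in $f$ of degree at most two. So $\tilde p'$ is locally absolutely continuous, and $f'=f^2-B_2=V(f)$ on $I$.

**Step 2: Balanced slopes, contact 6.** Rescale $a$ so that $m_c=\pm1/2$. Each sign carries total mass $1/2$, and $\kappa_3=0$.

*Step 2a: Regularity.* By (6), $S_c'''(0)=-2\pi_cm_c^3\ne0$. So $(E_3)$ shows that $\partial^3\tilde p+C\partial^2\tilde p$ is locally integrable for some constant $C$. Hence $\partial^2\tilde p+C\partial\tilde p$ is continuous. It follows that $\partial^2\tilde p$ is locally integrable, then that $\partial\tilde p$ is continuous, and finally that $\tilde p\in C^2$. Thus $f\in C^1(I)$, and $f$ takes an interval of values.

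*Step 2b: Reduction to two classes.* Since $S_c''(0)=0$, comparing powers of $f$ in $(E_2)$ gives $T_{c,1}'(0)=0$. Together with $T_{c,1}(0)=0$ and (3), this yields $s_c(a)=m_c+O(a^2)$.

Consider $\log\sum w_ce^{s_ct}$, summed over the classes of one sign. Its terms of degree at least two in $t$ are divisible by $a^4t^2$. They vanish modulo $a^6$ when $t=a\partial$. With $G=\sum_{m_c>0}F_c$, we obtain
$$G(af)\tilde p\equiv\sigma\big(\beta(a)+\mu(a)\partial\big)\tilde p\pmod{a^6},$$
where $\beta(a)=\sum_{l\ge1}\beta_la^l$ and $\mu(a)=a+\sum_{l\ge2}\mu_la^l$.

Now use $\sigma(z)=\frac12+\frac z4-\frac{z^3}{48}+\frac{z^5}{480}+\cdots$. Orders one and two give $\beta_1=\beta_2=\mu_2=0$. Order three gives, on all of $\mathbb R$,
$$\partial^3\tilde p=U(f)\tilde p,\qquad U(f)=u_3f^3+u_1f+u_0,\tag{8}$$
where $u_1=12\mu_3$ and $u_0=12\beta_3$.

If $u_3=0$, then $p$ solves a nontrivial linear differential equation with constant coefficients. Its Fourier transform then vanishes off a finite set, which is impossible. So $u_3\neq0$.

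Put $y=B_2$. By (7) and (8), on $I$,
$$f'=f^2-y,\qquad y'=fy-U(f).\tag{9}$$
In particular, $f$ and $y$ are real analytic. Order five gives
$$B_5-\tfrac52\big(u_0y+u_1U(f)\big)\in\operatorname{span}\{1,f,f^5\}.\tag{10}$$

*Step 2c: An invariant algebraic curve.* From (7) and (9),
$$B_4=-2u_3f^4+u_0f+(3u_3f^2+u_1)y,$$
$$B_5=6u_3fy^2+(u_0-14u_3f^3)y+6u_3f^5+U(f)U'(f).$$
So (10) says that $H(f,y)=0$ on $I$, where, for some constants $h_0,h_1,h_5$,
$$H=6u_3fy^2-\big(14u_3f^3+\tfrac32u_0\big)y+h_5f^5+\tfrac32u_3u_1f^3+3u_3u_0f^2+h_1f+h_0.$$

We use Darboux's classical argument for invariant curves. By analyticity, some irreducible factor $J\in\mathbb C[f,y]$ of $H$ vanishes along the whole trajectory. So does its derivative along (9),
$$\dot J=(f^2-y)J_f+(fy-U)J_y.$$
The trajectory is an infinite set, so Bézout's theorem gives $J\mid\dot J$.

Since $f$ is not constant, $J$ has degree $d\in\{1,2\}$ in $y$. Let $\ell(f)$ be its leading coefficient. The coefficient of $y^{d+1}$ in $\dot J$ is $-\ell'$, so $\ell\mid\ell'$. Hence $\ell$ is constant, and we take $\ell=1$.

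Suppose that $d=2$. Then $H=6u_3fJ$, which forces $u_0=0$ and
$$J=y^2-\tfrac73f^2y+e_4f^4+\tfrac14u_1f^2+e_0$$
for constants $e_4,e_0$. The $y^2$ coefficient of $\dot J$ is $\frac{20}3f$, so $\dot J=\frac{20}3fJ$. Comparing coefficients of the monomial $fy$ gives $-\frac52u_1=0$. Comparing coefficients of the monomial $f$ gives $e_0=0$. Then $J$ is a quadratic form in $(y,f^2)$, so it is reducible over $\mathbb C$. This is a contradiction.

Thus $d=1$, and $y=R(f)$ for a polynomial $R$. By (9), $(f^2-R)R'=fR-U$. If $R$ had degree $e\ge3$, the two sides would have the different degrees $2e-1$ and $e+1$. So $\deg R\le2$, and $f'=f^2-R(f)=V(f)$.

**Step 3: Solving the equation.** Write $V(f)=v_0+v_1f-\nu f^2$. A nonconstant solution is strictly monotone. Since $p$ vanishes at both ends of $I$, the function $f+\eta=-p'/p$ is negative at some point and positive at a later one. Hence $V(f)>0$ on $I$.

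Suppose that $I$ has a finite endpoint $x_0$. Then $\log p\to-\infty$ there, so $|f|\to\infty$. This is impossible if $\nu=0$, since the equation is then linear. If $\nu\ne0$, then $(1/f)'\to\nu$, so $|f|\asymp|x-x_0|^{-1}$. Integration gives $p\ge c|x-x_0|^C$ near $x_0$, for some $c,C>0$. Then $E|f(X)|^{C+1}=\infty$, contrary to Assumption 1. Therefore $I=\mathbb R$.

If $\nu\ne0$, then $f$ is bounded, because $1/f\to0$ and $(1/f)'\to\nu$ cannot both hold at infinity. So $f$ increases from one zero of $V$ to another, with $V>0$ in between. This forces $\nu>0$. Three cases remain:

- If $\nu=v_1=0$, then $f$ is affine and $X$ is Gaussian.
- If $\nu=0$ and $v_1\ne0$, then $f$ is an exponential plus a constant, and $e^{v_1X}$ is gamma.
- If $\nu>0$, then $f$ is affine in $\sigma(c(x-x_1))$ for some $c>0$ and $x_1$, and $\sigma(c(X-x_1))$ is beta. ∎

### A.4 Proof of Lemma 4

We argue under contact $j\ge4$ and the equation $f'=v_0+v_1f-\nu f^2>0$ with $\nu\ge0$. By A.3, this covers the case $k\ge6$ with $j=6$.

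By (7), $B_l$ is a polynomial of degree $l$ in $f$. Its leading coefficient is $\lambda_l=\prod_{i=0}^{l-1}(1+i\nu)>0$. Induction on (7) also gives
$$[f^l]B_{l+1}=-\binom{l+1}2v_1\lambda_l.\tag{11}$$
When $v_1=0$, write $[f^l]B_{l+2}=-\lambda_lg_l$. Then (7) gives $g_0=v_0$ and $g_l=g_{l-1}+v_0(l+1)(1+l\nu)$. Hence
$$[f^l]B_{l+2}=-(l+1)(l+2)\,v_0\Big(\frac12+\frac{\nu l}3\Big)\lambda_l.\tag{12}$$

We will use one property of backward series, which is immediate from Definition 3:

$(*)$ The terms of $\log T_c(t;a)$ of degree at least two in $t$ do not depend on $c$.

**Step 1: The first correction.** Take the coefficient of $f^l$ in $(E_{l+1})$. By (11), $T_{c,1}^{(l)}(0)=\frac12v_1l\,S_c^{(l+1)}(0)$ for $l\le j-2$. That is,
$$T_{c,1}\equiv\tfrac12v_1tS_c''\pmod{t^{j-1}}.$$
The coefficient of $a$ in $\log T_c$ is $T_{c,1}/S_c$. By (6), its $t^2$ coefficient is $-v_1(m_c\kappa_2+\kappa_3/2)$. The slopes are not all equal, so $(*)$ forces $v_1=0$. Hence $v_0>0$ and $T_{c,1}\equiv0\pmod{t^{j-1}}$.

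**Step 2: The second correction.** Take the coefficient of $f^l$ in $(E_{l+2})$. By (12),
$$T_{c,2}\equiv v_0\big(\tfrac12S_c''+\tfrac\nu3tS_c'''\big)\pmod{t^{j-2}}.$$
To this order, the coefficient of $a^2$ in $\log T_c$ is $T_{c,2}/S_c$. Substitute (6), and discard the terms that are affine in $t$ or independent of $c$. What remains is $-v_0W_c$, where
$$W_c(t)=m_c\Lambda'+\nu t\big(m_c^2\Lambda'+m_c\Lambda''-m_c\Lambda'^2\big).$$
By $(*)$, the coefficients of $t^2,\dots,t^{j-3}$ in $W_c$ do not depend on $c$. When $\nu=0$, this says that
$$\kappa_3=\dots=\kappa_{j-2}=0.\tag{13}$$

**Step 3: Excluding $\nu>0$ when $j=6$.** Suppose that $\nu>0$. The $t^2$ coefficient of $W_c$ is
$$\tfrac12m_c\kappa_3+\nu(m_c^2\kappa_2+m_c\kappa_3).$$
It is independent of $c$. Multiplying by $\pi_cm_c$ and summing therefore gives $(\frac12+2\nu)\kappa_2\kappa_3=0$. So $\kappa_3=0$, and then $m_c^2$ is independent of $c$. This gives $\kappa_4=-2\kappa_2^2$.

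The $t^3$ coefficient of $W_c$ is now
$$\tfrac16m_c\kappa_4+\nu m_c\big(\tfrac12\kappa_4-\kappa_2^2\big)=-\big(\tfrac13+2\nu\big)\kappa_2^2\,m_c.$$
This depends on $c$, a contradiction. Hence $\nu=v_1=0$, which is the Gaussian case. ∎

### A.5 Proof of Lemma 5

Suppose that $\kappa_3=\dots=\kappa_{2K}=0$. Then the slope law shares its first $2K$ moments with $\mathcal N(0,\kappa_2)$. But $\prod_c(x-m_c)^2$ has mean zero under the first law and positive mean under the second. So $r\le2K$.

The numbers $k$, $\rho$ and $r$ are unchanged by affine maps of $X$ and by rescaling $f$. We may therefore take $f(x)=x$ and $X\sim\mathcal N(x_0,1)$. Then $V=1$.

**Upper bound.** Assume contact $j\ge2$. The coefficient of $f^n$ in $(E_n)$ gives $F_c^{(n)}(0)=S_c^{(n)}(0)$ for $n<j$. So $j\le\rho$. Also $j\le r+1$: this is trivial for $j\le4$, and it follows from (13) otherwise.

**Lower bound.** First let $F=S$. The conditional densities are
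$$q_c(x)\propto\exp\{-(x-x_0)^2/2+am_cx-\Lambda(ax)\}.$$
Let $g(x)\propto\exp\{-(x-x_0)^2/2-\Lambda(ax)\}$ and $\mu_c=am_c/(1+\kappa_2a^2)$. Then
$$\frac d{dx}\log\frac{q_c(x)}{g(x-\mu_c)}=-a^2\int_0^{\mu_c}\big[\Lambda''(a(x-u))-\kappa_2\big]\,du.$$
The function $\Lambda''$ is bounded, so $|\Lambda''(t)-\kappa_2|\le C|t|^{r-2}$ on $\mathbb R$. The displayed derivative is therefore $O\big(a^{r+1}(1+|x|)^{r-2}\big)$.

Since $(-\log g)''\ge1$, (4) gives $\mathrm{KL}(q_c\|g(\cdot-\mu_c))=O(a^{2r+2})$. Pinsker's inequality then gives $\Delta(P_a)=O(a^{r+1})$.

For general $F$, put $j=\min\{\rho,r+1\}$. Replacing $S$ by $F$ changes each conditional by $O(a^j)$ in total variation. So $\Delta(P_a)=O(a^j)$, and Lemma 1 gives $k\ge j$. ∎

### A.6 Proof of Theorem 1

If $k\le5$, the bound holds because $K\ge2$. Otherwise, Lemmas 4 and 5 give $k=\min\{\rho,r+1\}\le2K+1$.

In the Gaussian affine case, equality means $\rho\ge2K+1$ and $r=2K$. The latter says that the slope law matches $2K-1$ Gaussian moments, so it is a rescaled Gauss–Hermite rule. For $K\ge3$, equality implies $k\ge6$, and Lemma 4 forces the Gaussian affine case.

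It remains to realize $F=S$ by thresholds. Order the slopes as $m_1<\dots<m_K$. For $c<K$, the function
$$D_c(t)=\sum_{d>c}S_d(t)\Big/\sum_{d\ge c}S_d(t)$$
increases continuously from $0$ to $1$. Take independent noises with $P(N_c\ge-t)=D_c(t)$, and set $Z_c=\mathbb I[aX+N_c\ge0]$. Let $Y$ be the first $c$ with $Z_c=0$, or $K$ if there is none. The product of probabilities telescopes to $P(Y=c\mid X)=S_c(aX)$. The indicator $Z_c$ separates outcome $c$ from every later outcome. ∎

### A.7 Proof of Lemma 6

Given the labels, $\hat\varphi_c$ is an average of $n_c$ independent unit vectors with mean $\varphi_c$. So $E\|\hat\varphi_c-\varphi_c\|\le n_c^{-1/2}$. Changing one observation changes this norm by at most $2/n_c$. By the bounded differences inequality and a union bound, $\max_c\|\hat\varphi_c-\varphi_c\|\le\tau/2$ with probability at least $1-\alpha$. Multiplication by $e^{i\omega\mu}$ is an isometry, so the triangle inequality gives both claims. ∎

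### A.8 Proof of Theorem 2 and Corollary 1

**Step 1: Upper bounds.** We have $\varphi_c=\varphi+am_c\operatorname{Cov}(f(X),e^{i\omega X})+O(a^2)$. The covariance is not identically zero in $\omega$, because $f(X)$ is not constant. Hence $\Delta_0(P_a)\asymp a$. By Theorem 1 and Lemma 1, $\Delta(P_a)\asymp a^k$.

By Lemma 6, both tests in Algorithm 1 have level $\alpha$. Each has conditional power at least $1-\alpha$ once its discrepancy exceeds $2\tau$. For small $a$, we have $n_{\min}\ge n\min_c\pi_c/2$ with probability tending to one. This gives both upper bounds. Letting $\alpha\to0$ slowly gives the detection claim of Corollary 1.

**Step 2: Constructing $Q_a$.** Suppose that Assumption 2 holds. Let $\mathcal A$ be the algebra generated by $1$ and the functions $p^{(l)}/p$. Then $\mathcal A\sqrt p$ is contained in $L^2(\mathbb R)$ and is closed under differentiation.

Choose a backward series with contact $k$. By truncation, we may take $w_c$ and $s_c$ to be polynomials with $\sum w_c=1$. Define the formal series
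$$\psi=\Big[\Big(\sum_dw_d(a)e^{as_d(a)\partial}\Big)^{-1}p\Big]^{1/2}.$$
Its constant term is $\sqrt p$, and all its coefficients lie in $\mathcal A\sqrt p$. A formal shift respects products, so
$$\big(\sqrt{w_c}\,e^{as_c\partial}\psi\big)^2=T_c(a\partial;a)p\equiv F_c(af)p\pmod{a^k}.$$
The formal square roots of the two sides therefore agree modulo $a^k$.

Let $\psi_a$ be $\psi$ truncated below order $k$. For $h\in\mathcal A\sqrt p$, the $k$-th order Taylor remainder of $h(\cdot-\mu)$ has $L^2$ norm at most $|\mu|^k\|h^{(k)}\|_2/k!$. The remainder of $\sqrt{F_c(af)p}$ is also $O(a^k)$ in $L^2$. Thus
$$\Big\|\sqrt{w_c(a)}\,\psi_a\big(\cdot-as_c(a)\big)-\sqrt{F_c(af)p}\Big\|_2=O(a^k).$$
Replacing $\psi_a$ by $|\psi_a|$ cannot increase the left side. Combining the bounds over $c$ shows that $\|\psi_a\|_2=1+O(a^k)$.

Let $Q_a\in\mathcal L$ have class probabilities $w_c(a)$, shifts $as_c(a)$ and noise density $\psi_a^2/\|\psi_a\|_2^2$. Its Hellinger distance from $P_a$ is $O(a^k)$.

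**Step 3: Lower bounds.** Squared Hellinger distance is subadditive over independent observations. So $\mathrm{TV}(P_a^n,Q_a^n)=O(\sqrt n\,a^k)$. This proves part 3 and the reversal claim of Corollary 1. Without Assumption 2, $P_a$ is within Hellinger distance $O(a)$ of the product law $P_0$, which gives the lower bound in part 1. Gaussian inputs satisfy Assumption 2, so Theorem 1 shows that the exponent $4K+2$ is attained. ∎

### A.9 Proof of Proposition 1 and the entries of Table 1

Let $L(t)=\log\cosh(t/2)$. The conditional density of $X$ given $Y=1$ is
$$q(x)\propto\exp\{-x^2/2+ax/2-L(ax)\},$$
and the other conditional density is $q(-x)$. Let $g(x)\propto\exp\{-x^2/2-L(ax)\}$. Let $Q$ have equally likely classes, shifts $\pm\mu$ and noise density $g$. By symmetry, $\mathrm{KL}(P_a\|Q)=\mathrm{KL}(q\|g(\cdot-\mu))$. Put
$$h(x)=\frac d{dx}\log\frac{q(x)}{g(x-\mu)}=\frac a2-\mu-a\big[L'(ax)-L'(a(x-\mu))\big].$$
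This is positive when $\mu=0$ and negative when $\mu=a/2$. Choose $\mu\in(0,a/2)$ with $E_qh=0$. Both $g$ and $q$ satisfy the hypothesis of (4), so
$$\mathrm{KL}(P_a\|Q)\le\tfrac12E_qh^2\le\tfrac12E_qh'^2.$$

We have $L''(t)=\frac14(1-\tanh^2(t/2))$ and $|\tanh^2u-\tanh^2v|\le|u^2-v^2|$. Hence $|h'(x)|\le a^4\mu|2x-\mu|/16$.

By symmetry, $E_qX^2=1$. Gaussian integration by parts gives
$$E_qX=2aE\sigma'(aX)\ge\tfrac a2(1-a^2/4)\ge\mu/4.$$
So $E_q(2X-\mu)^2\le4$, and $\mathrm{KL}(P_a\|Q)\le a^8\mu^2/128\le a^{10}/512$.

By data processing, a test with level $0.05$ and power $0.8$ requires
$$n\,\mathrm{KL}(P_a\|Q)\ge0.8\log16+0.2\log(4/19)>1.9.$$
Therefore $n\ge972a^{-10}$. ∎

**Table 1.** The first row follows from Lemma 2, since only a Gaussian has an affine score. Its lower bound is $N_{\rm dir}\ge N_{\rm det}$. The last row is Theorem 1. The remaining rows use Lemma 5:

- For ordered logit with cutpoints $\gamma_1<\gamma_2<\cdots$, we have $(\log(F_2/F_1))''(0)=-\sigma'(\gamma_2)\ne0$. So $\rho=2$.
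- For probit, $\Phi(t)$ and $\sigma(4t/\sqrt{2\pi})$ first differ in the cubic term. So $\rho=3$.
- For logit, $\rho=\infty$. The two-point slope law has $r=3$ if $b\ne0$, and $r=4$ if $b=0$.
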